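\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Optimal Rate of Projection-Free Methods for Relatively Smooth Convex Problems with an Arbitrary Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known estimates for the Frank--Wolfe method on relatively smooth problems assume a scaling inequality for the Bregman divergence. This paper determines what projection-free methods can achieve without any such inequality. The reference function is the average, over any number of blocks, of an arbitrary continuous convex kernel on an arbitrary convex body. We prove an exact formula for the best dimension-independent error after $N$ linear minimizations: it is the value of a sequential mean estimation problem. This gives a necessary and sufficient condition for dimension-independent convergence. For a fixed block size the optimal error equals, up to a factor $O(\ln N)$, the largest Jensen gap of the kernel at a mean of $N$ independent samples. One explicit Frank--Wolfe method, which knows neither the kernel nor the smoothness constant, attains this rate. For scalar kernels the rate is the approximation error of the Bernstein polynomial.
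\end{abstract}

\section{Introduction}

Relative smoothness \cite{BBT,LFN} bounds the curvature of an objective by that of a reference function. The Bregman gradient method then has an $O(1/N)$ estimate for every reference function, but each of its steps is a Bregman projection onto the feasible set. The Frank--Wolfe method \cite{FW} only minimizes linear functions over this set. Vyguzov and Stonyakin \cite{VS} showed that it keeps a dimension-independent rate for certain reference functions. Their result raises two questions. For which reference functions is such a rate possible at all, and what is the best rate for a given one?

The following partial answers are known.
\begin{itemize}
\item If the Bregman divergence is bounded and has a triangle scaling exponent $\gamma\in(1,2]$ in the sense of \cite{HRX}, the error is $O(N^{1-\gamma})$ \cite{VS}. The later papers \cite{VS2,TPT} adapt to the exponent and still assume a scaling inequality.
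\item Optimal rates have been studied for smooth and Lipschitz objectives \cite{Jaggi,Lan} and for H\"older smooth objectives \cite{Zhao}. An $O(1/N)$ estimate that depends on the barrier parameter holds for logarithmically homogeneous barriers \cite{ZF}.
\item Maurey's sampling argument \cite{Pisier} shows that good convex combinations of $N$ extreme points exist. For $\ell_p$ distances the Frank--Wolfe method finds them \cite{CP}.
\end{itemize}
This paper answers both questions for arbitrary continuous kernels. We obtain
\begin{itemize}
\item the exact minimax error, with no loss in constants (Theorem~\ref{th:exact});
\item a necessary and sufficient condition that replaces triangle scaling (Theorem~\ref{th:class});
\item one algorithm that is optimal up to a logarithm for all kernels of a given block size (Theorems~\ref{th:alg} and~\ref{th:class}).
\end{itemize}

The notation is as follows.
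\begin{itemize}
\item $K\subset\R^d$ is a convex body, that is, a compact convex set with nonempty interior. A \emph{kernel} is any continuous convex function $h:K\to\R$.
\item A point of $K^m$ is written $x=(x^1,\dots,x^m)$, and $h^{(m)}(x)=\frac1m\sum_{j=1}^m h(x^j)$.
\item $Q\subset K^m$ is the nonempty compact convex feasible set, $x^*$ minimizes $f$ on $Q$, and $f^*=f(x^*)$.
\item The linear minimization oracle $LMO_Q(g)$ returns a minimizer of $\ip{g}{\cdot}$ on $Q$.
\item $\Delta_N$ is the probability simplex in $\R^N$, and $|\cdot|$ is the Euclidean norm.
\end{itemize}

\begin{definition}
A continuous convex function $f:K^m\to\R$ is $L$-smooth relative to $h$ if $Lh^{(m)}-f$ is convex.
\end{definition}

For differentiable functions this is ordinary relative smoothness with reference function $h^{(m)}$. The objective need not be separable. The case $m=1$ allows any continuous reference function. The supremum over $m$ in the next definition is what makes a bound dimension-independent.

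\begin{definition}
An $N$-step method knows $f$ and its domain, and has access to $Q$ only through $N$ adaptive calls of $LMO_Q$. It is deterministic and returns a convex combination $\hat x$ of the answers. Let $e_N(f)$ be the infimum over such methods of the worst value of $f(\hat x)-f^*$ over all $Q$ and all oracles for $Q$. Put
\[
\Err_N(h,L)=\sup\{e_N(f):\ m\geq1,\ f:K^m\to\R\text{ is $L$-smooth relative to }h\}.
\]
\end{definition}

The restriction on $\hat x$ is forced, because $Q$ could be the convex hull of the answers. A feasible starting point counts as one call, with $g=0$. Our results describe $\Err_N$ through two quantities.

\begin{definition}
The Jensen gap of $h$ is
\[
J_N(h)=\sup\Big\{\E\,h\Big(\frac{\xi_1+\dots+\xi_N}{N}\Big)-h(\E\xi_1)\Big\},
\]
where $\xi_1,\dots,\xi_N$ are independent and have a common finitely supported law on $K$.
\end{definition}

\begin{definition}\label{def:W}
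An unbiased process consists of a finite probability space, a filtration $\F_0\subset\dots\subset\F_N$, and $K$-valued random vectors $s_1,\dots,s_N,\theta$. Here $s_k$ is $\F_k$-measurable, $\theta$ is $\F_N$-measurable, and
\[
\E[s_k-\theta\mid\F_{k-1}]=0,\qquad k=1,\dots,N.
\]
The sequential Jensen gap of $h$ is
\[
W_N(h)=\min_{w\in\Delta_N}\ \sup\ \E\Big[h\Big(\sum_{k=1}^N w_ks_k\Big)-h(\theta)\Big],
\]
where the supremum is over all unbiased processes.
\end{definition}

We have $J_{N+1}\leq J_N$, since a mean of $N+1$ samples is the average of the means with one sample left out. We also have $J_N\leq W_N$. To see this, take independent identically distributed $s_k$ and $\theta=\E s_1$. By convexity and symmetry, equal weights are then the best.

Several tools are borrowed. The upper bound in Theorem~\ref{th:exact} uses the duality between martingale inequalities and pathwise inequalities, known in online learning \cite{AABR} and in probability \cite{BN}. The closest result in spirit is the universality of online mirror descent \cite{SST}. The new points are the random target $\theta$ in Definition~\ref{def:W}, and the fact that every unbiased process can be realized by the exact oracle of one polytope. Our algorithm combines randomized smoothing, applied to the Frank--Wolfe method in \cite{Lan}, with the determinant argument of \cite{HAK}.

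\section{Algorithm}

By John's theorem \cite{John}, after an invertible affine change of coordinates in $\R^d$ the body $K$ lies in the ball $\{|u|\leq\sqrt d\}$ and carries a finitely supported probability measure $\mu_0$ with mean $0$ and covariance $I$. We use these coordinates for Algorithm~\ref{alg} and its analysis. For $d=1$ they give $K=[-1,1]$.

Let $\rho$ be the probability density on $\R^d$ proportional to $(1-|u|^2)_+^3$, and let $z^1,\dots,z^m$ be independent with density $\rho$. Algorithm~\ref{alg} averages the gradient over a small ellipsoid in each block. The shape of the ellipsoid is the covariance of the previous oracle answers. A convex function is differentiable almost everywhere, so no further regularity of $f$ is needed.

\begin{algorithm}[!ht]
\caption{Frank--Wolfe method with covariance smoothing.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $N\geq1$.
\STATE $y_0=0$, \ $\Sigma_0^j=I$ for all $j$, \ $r=1/(30d\sqrt N)$.
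\FOR{$k=0,1,\dots,N-1$}
\STATE $g_k=\E\,\nabla f(y_k+\zeta_k)$, where $\zeta_k^j=r(\Sigma_k^j)^{1/2}z^j$.
\STATE $s_k=LMO_Q(g_k)$, \ $v_k=s_k-y_k$, \ $\alpha_k=1/(k+2)$.
\STATE $y_{k+1}=y_k+\alpha_kv_k$.
\STATE $\Sigma_{k+1}^j=(1-\alpha_k)\big(\Sigma_k^j+\alpha_kv_k^j(v_k^j)^\top\big)$ for all $j$.
\ENDFOR
\ENSURE $x_N=(s_0+\dots+s_{N-1})/N$.
\end{algorithmic}
\end{algorithm}

The analysis rests on three lemmas. The first two use a moment bound. Let $Y_1,\dots,Y_n$ be independent copies of a centered variable with variance $\sigma^2>0$ and $|Y_i|\leq b$, and let $S=\sum_iY_i$. Then $\E S^4\leq3n^2\sigma^4+nb^2\sigma^2$. H\"older's inequality $(\E S^2)^3\leq(\E|S|)^2\,\E S^4$ gives
\begin{equation}\label{eq:moment}
\E\,|S/n|\geq\frac{\sigma}{\sqrt{n\,\big(3+b^2/(n\sigma^2)\big)}}.
\end{equation}

\begin{lemma}\label{lem:second}
Let $\mu\geq\mu_0/(N+1)$ be a finitely supported probability measure on $K$ with mean $p$ and covariance $\Sigma$. If $|\Sigma^{-1/2}u|\leq1/(7\sqrt{dN})$, then $p\pm u\in K$ and
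\[
h(p+u)+h(p-u)-2h(p)\leq2J_N(h).
\]
\end{lemma}

\begin{proof}
Let $X$ be the mean of $N$ independent samples from $\mu$, and let $a$ be a unit vector. Since $\Sigma\succeq I/(N+1)$, inequality \eqref{eq:moment} with $b=2\sqrt d$ yields
\[
\E\,|\ip{a}{X-p}|\geq\sqrt{\frac{a^\top\Sigma a}{11dN}}\geq\ip{a}{2u}.
\]
The left side is the support function of the compact convex set $\{\E[\chi(X-p)]\}$, where $\chi$ ranges over functions of $X$ with $|\chi|\leq1$. Hence $2u=\E[\chi(X-p)]$ for some such $\chi$.

Put $\chi'=(\chi-\E\chi)/2$. Then $1\pm\chi'$ are probability densities and $p\pm u=\E[(1\pm\chi')X]\in K$. By Jensen's inequality, $h(p+u)+h(p-u)\leq2\E h(X)\leq2h(p)+2J_N(h)$.
\end{proof}

\begin{lemma}\label{lem:shift}
For $n\geq2$, $\tau=1/n$ and $x,y\in K$,
\[
(1-\tau)h(x)+\tau h(y)-h\big((1-\tau)x+\tau y\big)\leq40(1+\ln n)J_n(h).
\]
\end{lemma}

\begin{proof}
Put $\varphi(p)=h((1-p)x+py)$. Let $B\varphi(p)=\E\varphi(Z)$, where $nZ$ is binomial with parameters $n$ and $p$. Then $B\varphi-\varphi\leq J_n(h)$.

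Let $\psi(p)=-p\ln p-(1-p)\ln(1-p)$. Suppose that $1/n\leq p\leq1/2$, and write $\sigma^2=p(1-p)\geq1/(2n)$. The function $\psi$ is concave, and $-\psi''\geq\sigma^{-2}$ on $(0,p]$. Using \eqref{eq:moment} with $b=1$, we obtain
\[
\psi(p)-B\psi(p)\geq\frac{\E(p-Z)_+^2}{2\sigma^2}\geq\frac{(\E|Z-p|)^2}{8\sigma^2}\geq\frac1{40n}.
\]
By symmetry the resulting bound holds on all of $[1/n,1-1/n]$. Thus $\Phi=\varphi+40nJ_n(h)\psi$ satisfies $B\Phi\leq\Phi$ on the grid $\{0,1/n,\dots,1\}$.

The Markov chain on this grid with transition operator $B$ is a martingale, and it is absorbed at $0$ or $1$ almost surely. Starting it at $\tau$ gives $(1-\tau)\Phi(0)+\tau\Phi(1)\leq\Phi(\tau)$. It remains to use $\psi(0)=\psi(1)=0$ and $n\psi(1/n)\leq1+\ln n$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $0\prec A_j\preceq B_j$ for all $j$, and put $\zeta^j=A_j^{1/2}z^j$ and $\tilde\zeta^j=B_j^{1/2}z^j$. If $F$ is continuous and convex on the support of $y+\tilde\zeta$, then $\E F(y+\zeta)\leq\E F(y+\tilde\zeta)$.
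\end{lemma}

\begin{proof}
The matrix $B_j^{-1/2}A_j^{1/2}$ has operator norm at most one, so it is a convex combination of orthogonal matrices. Apply Jensen's inequality and the orthogonal invariance of $z^j$, one block at a time.
\end{proof}

We can now estimate the error of the method.

\begin{theorem}\label{th:alg}
Let $h$ be any kernel and let $f:K^m\to\R$ be $L$-smooth relative to $h$. For every $Q\subset K^m$ and $N\geq1$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
f(x_N)-f^*\leq10^5d^5L\,J_N(h)\ln(N+1).
\end{equation}
\end{theorem}

\begin{proof}
Write $J=J_N(h)$ and $H=h^{(m)}$, and put
\[
f_k(y)=\E f(y+\zeta_k),\qquad q_k^j=\alpha_k(v_k^j)^\top(\Sigma_k^j)^{-1}v_k^j,\qquad q_k=\frac1m\sum_jq_k^j.
\]

1) \emph{The covariances.} By induction, $y_k^j$ and $\Sigma_k^j$ are the mean and the covariance of
\[
\mu_k^j=\frac1{k+1}\Big(\mu_0+\sum_{i<k}\delta_{s_i^j}\Big).
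\]
Hence $\Sigma_k^j\succeq I/(k+1)$ and $q_k^j\leq4d$. Step $k$ multiplies the determinant of $(k+1)\Sigma_k^j$ by $1+q_k^j$. Since $\operatorname{tr}\Sigma_N^j\leq d$, the final determinant is at most $(N+1)^d$. Using $q\leq(1+q)\ln(1+q)$, we get
\begin{equation}\label{eq:det}
\sum_{k=0}^{N-1}q_k\leq5d^2\ln(N+1).
\end{equation}

Each $p\in[y_k^j,y_{k+1}^j]$ is the mean of $(1-\beta)\mu_k^j+\beta\delta_{s_k^j}$ for some $\beta\in[0,\alpha_k]$. This measure dominates $\mu_0/(N+1)$, and its covariance is at least $\Sigma_k^j/2$. Since $\sqrt2\cdot3\sqrt d\,r\leq1/(7\sqrt{dN})$, Lemma~\ref{lem:second} gives
\begin{equation}\label{eq:local}
p\pm u\in K,\quad h(p+u)+h(p-u)-2h(p)\leq2J\qquad\text{if }|(\Sigma_k^j)^{-1/2}u|\leq3\sqrt d\,r.
\end{equation}
In particular, the algorithm is well defined, $f_k$ is twice differentiable near $[y_k,y_{k+1}]$, and $g_k=\nabla f_k(y_k)$.

2) \emph{The linear term.} Jensen's inequality for $LH-f$, the symmetry of $\zeta_k$ and \eqref{eq:local} give
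\begin{equation}\label{eq:bias}
0\leq\E f(y_k+\lambda\zeta_k)-f(y_k)\leq LJ,\qquad0\leq\lambda\leq2.
\end{equation}
Therefore $\E\ip{\nabla f(y_k+\zeta_k)}{\zeta_k}\leq\E f(y_k+2\zeta_k)-\E f(y_k+\zeta_k)\leq LJ$. By the choice of $s_k$ and the gradient inequality at $y_k+\zeta_k$,
\begin{equation}\label{eq:linear}
\ip{g_k}{v_k}\leq\ip{g_k}{x^*-y_k}\leq f^*-f_k(y_k)+LJ.
\end{equation}

3) \emph{The curvature term.} Let $c$ be the normalizing constant of $\rho$. For a unit vector $e$ and $|u|\leq1$,
\[
\partial_e^2\rho(u)=24c\ip{u}{e}^2(1-|u|^2)-6c(1-|u|^2)^2.
\]
The two terms have equal integrals. A beta integral shows that $6c\int(1-|u|^2)_+^2\,du=d+6$. Hence $\int|\partial_e^2\rho|\leq14d\,|e|^2$ for every vector $e$.

Fix $j$ and $p\in[y_k^j,y_{k+1}^j]$. With $A=r(\Sigma_k^j)^{1/2}$ and $e=A^{-1}v_k^j$,
\[
\frac{d^2}{dt^2}\Big|_{t=0}\E\,h(p+tv_k^j+\zeta_k^j)=\int h(p+Au)\,\partial_e^2\rho(u)\,du.
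\]
Subtracting from $h$ a supporting affine function at $p$ does not change this integral. By \eqref{eq:local} the remainder lies in $[0,2J]$. So the second derivative is at most $28dJ|e|^2$, where $|e|^2=900d^2Nq_k^j/\alpha_k$.

The function $L\,\E H(\cdot+\zeta_k)-f_k$ is convex. Taylor's formula therefore gives
\begin{equation}\label{eq:curv}
f_k(y_{k+1})\leq f_k(y_k)+\alpha_k\ip{g_k}{v_k}+12600\,d^3N\alpha_kq_kLJ.
\end{equation}

4) \emph{The change of smoothing.} Put $\lambda_j=(1+q_k^j)^{1/2}\leq3\sqrt d$ and $\tilde\zeta^j=\lambda_j\zeta_k^j$. We have $\Sigma_{k+1}^j\preceq\lambda_j^2\Sigma_k^j$. Apply Lemma~\ref{lem:order} first to $f$ and then to $LH-f$:
\[
f_{k+1}(y_{k+1})\leq\E f(y_{k+1}+\tilde\zeta)\leq f_k(y_{k+1})+\frac Lm\sum_j\big(\psi_j(\lambda_j)-\psi_j(1)\big),
\]
where $\psi_j(\lambda)=\E h(y_{k+1}^j+\lambda\zeta_k^j)$. The function $\psi_j$ is convex and even, and $\psi_j(3\sqrt d)-\psi_j(0)\leq J$ by \eqref{eq:local}. Thus
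\[
\psi_j(\lambda_j)-\psi_j(1)\leq\frac{\lambda_j-1}{3\sqrt d-1}\,J\leq\frac{q_k^jJ}{4},
\]
and
\begin{equation}\label{eq:change}
f_{k+1}(y_{k+1})\leq f_k(y_{k+1})+q_kLJ/4.
\end{equation}

5) \emph{Summation.} Let $D_k=(k+1)(f_k(y_k)-f^*)$. Inequalities \eqref{eq:linear}--\eqref{eq:change} give
\[
D_{k+1}\leq D_k+LJ+12601\,d^3Nq_kLJ.
\]
We sum over $k$ and use \eqref{eq:det}, \eqref{eq:bias} for $k=0$, and $f(y_N)\leq f_N(y_N)$:
\[
(N+1)f(y_N)\leq f(0)+Nf^*+(N+1)LJ+63005\,d^5NLJ\ln(N+1).
\]
Finally, $y_N=\frac N{N+1}x_N$. Convexity of $LH-f$ and Lemma~\ref{lem:shift} with $n=N+1$ give
\[
Nf(x_N)+f(0)-(N+1)f(y_N)\leq40(N+1)\big(1+\ln(N+1)\big)LJ.
\]
Adding the last two inequalities and dividing by $N$ proves \eqref{eq:main}.
\end{proof}

\begin{remark}
We count only linear minimizations. The gradients are taken at points of $K^m$ that may lie outside $Q$. If $f(x)=\frac1m\sum_j\varphi_j(x^j)$, each block of $g_k$ is a $d$-dimensional integral. In general $g_k$ can be estimated by sampling. The proof uses the oracle only in \eqref{eq:linear}. So if inexact computations give points $s_k\in Q$ with $\ip{g_k}{s_k-x^*}\leq\delta$, the bound \eqref{eq:main} increases by $\delta$.
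\end{remark}

\subsection{The exact minimax error}

We now show that the sequential Jensen gap is exactly the best dimension-independent error. One lemma constructs a method, and the other constructs a feasible set.

\begin{lemma}\label{lem:upper}
Every continuous convex function $f$ on a convex body $K$ satisfies $e_N(f)\leq W_N(f)$.
\end{lemma}

\begin{proof}
Fix $w$ attaining the minimum in Definition~\ref{def:W}. For $x\in(w_1+\dots+w_k)K$ and a vector $G$, put
\[
U_k(x,G)=\sup_\pi\ \E_\pi\Big[f\Big(x+\sum_{i>k}w_is_i\Big)+\ip{G}{\theta}-f(\theta)\Big].
\]
Here $\pi$ ranges over unbiased processes $(s_{k+1},\dots,s_N,\theta)$ with filtration $\F_k\subset\dots\subset\F_N$. Then $U_0(0,0)=W_N(f)$ and $U_N(x,G)\geq f(x)+\ip{G}{x^*}-f^*$.

We claim that for every $k\geq1$ and every argument $(x,G)$ of $U_{k-1}$ there is a vector $g$ such that
\begin{equation}\label{eq:bellman}
U_k(x+w_ks,G+g)-\ip{g}{s}\leq U_{k-1}(x,G)\qquad\text{for all }s\in K.
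\end{equation}
To a point $s\in K$ and a process $\pi$ as above, assign the pair
\[
\Big(\E_\pi\theta-s,\ \ \E_\pi\Big[f\Big(x+w_ks+\sum_{i>k}w_is_i\Big)+\ip{G}{\theta}-f(\theta)\Big]\Big).
\]
Let $C$ be the convex hull of these pairs, and let $\phi(a)=\sup\{t:(a,t)\in C\}$. The function $\phi$ is concave and bounded on its domain. Constant processes show that the domain contains $K-K$, which is a neighbourhood of $0$. Hence there is a vector $g$ with $t+\ip{g}{a}\leq\phi(0)$ for all $(a,t)\in C$.

A point $(0,t)\in C$ comes from a finite mixture of pairs $(s,\pi)$ with $\E[\theta-s]=0$. Put $s_k=s$, let $\F_{k-1}$ be trivial, and let $\F_k$ also record the chosen component. The mixture is then an unbiased process starting one step earlier. Thus $\phi(0)\leq U_{k-1}(x,G)$, and \eqref{eq:bellman} follows.

The method starts from $x_0=0$ and $G_0=0$. At step $k$ it takes $g_k$ from \eqref{eq:bellman} at $(x_{k-1},G_{k-1})$ and sets
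\[
s_k=LMO_Q(g_k),\qquad x_k=x_{k-1}+w_ks_k,\qquad G_k=G_{k-1}+g_k.
\]
Summing \eqref{eq:bellman} over $k$ gives
\[
f(x_N)-f^*\leq W_N(f)+\sum_{k=1}^N\ip{g_k}{s_k-x^*}\leq W_N(f).\qedhere
\]
\end{proof}

For the converse, the blocks play the role of the points of a probability space. Unbiasedness makes all future answers, and the hidden point $\theta$, tie with the current answer. A rounding argument of Shapley--Folkman type keeps these ties exact.

\begin{lemma}\label{lem:lower}
Let $f$ be continuous and convex on $K$. For every unbiased process,
\[
\liminf_{m\to\infty}e_N(f^{(m)})\geq\min_{w\in\Delta_N}\E\Big[f\Big(\sum_kw_ks_k\Big)-f(\theta)\Big].
\]
\end{lemma}

\begin{proof}
We may assume that the atoms of $\F_N$ are the points of the probability space $(\Omega,P)$ and have positive probability. Put $\theta_k=\E[\theta\mid\F_k]$, so that
\begin{equation}\label{eq:tower}
\E[s_k\mid\F_{k-1}]=\E[\theta_k\mid\F_{k-1}]=\theta_{k-1},\qquad\theta_N=\theta.
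\end{equation}
Fix a method. The constants in $O(\cdot)$ below depend only on $f$ and the process.

After $k$ calls we will have constructed points $S_1,\dots,S_k,\Theta_k\in K^m$, and each block will be either \emph{active} or \emph{frozen}. An active block $j$ carries an atom $A_j$ of $\F_k$, and $\Theta_k^j=\theta_k(A_j)$. Each atom $A$ is carried by $n_A=mP(A)+O(1)$ active blocks, so there are $O(1)$ frozen blocks. For $k=0$, assign $\lfloor mP(A)\rfloor$ blocks to each atom $A$, and freeze the others with arbitrary values $\Theta_0^j\in K$.

Suppose that the method asks $g_k$. For each active block $j$ we choose a probability vector $(p_B^j)$ on the atoms $B\subset A_j$ of $\F_k$, and set
\[
S_k^j=\sum_Bp_B^j\,s_k(B),\qquad\Theta_k^j=\sum_Bp_B^j\,\theta_k(B).
\]
On frozen blocks we set $S_k^j=\Theta_k^j=\Theta_{k-1}^j$. We require
\begin{gather}
\ip{g_l}{S_k}=\ip{g_l}{\Theta_k}=\ip{g_l}{\Theta_{k-1}}\qquad\text{for }l=1,\dots,k,\label{eq:ties}\\
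\sum_{j:\,A_j=A}p_B^j=n_AP(B\mid A)\qquad\text{for all atoms }A\in\F_{k-1},\ B\in\F_k\text{ with }B\subset A.\label{eq:counts}
\end{gather}
These are at most $c=2N+|\Omega|$ linear equations in $p$. By \eqref{eq:tower} they hold for $p_B^j=P(B\mid A_j)$, so the admissible vectors $p$ form a nonempty polytope.

Choose a vertex of this polytope. Its number of nonzero entries exceeds the number of active blocks by at most $c$. Hence all but at most $c$ of the vectors $p^j$ are concentrated on one atom, which becomes the new $A_j$. Freeze the exceptional blocks. By \eqref{eq:counts}, the new counts satisfy $n_B=mP(B)+O(1)$. Answer the call with the first minimizer of $\ip{g_k}{\cdot}$ in the list $S_1,\dots,S_k$.

At the end put $Q=\operatorname{conv}\{S_1,\dots,S_N,\Theta_N\}$. By \eqref{eq:ties}, $\ip{g_k}{\cdot}$ takes the same value at $S_k,\dots,S_N$ and $\Theta_N$. So all our answers agree with one exact oracle for $Q$, namely the one that returns the first minimizer in the list $S_1,\dots,S_N,\Theta_N$.

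The output is $\hat x=\sum_kw_kS_k$ for some $w\in\Delta_N$. A block that is still active and carries $\omega\in\Omega$ has $S_k^j=s_k(\omega)$ for all $k$, and $\Theta_N^j=\theta(\omega)$. Therefore
\[
f^{(m)}(\hat x)-\min_Qf^{(m)}\geq f^{(m)}(\hat x)-f^{(m)}(\Theta_N)=\E\Big[f\Big(\sum_kw_ks_k\Big)-f(\theta)\Big]+O(1/m).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:exact}
For every continuous convex function $f$ on a convex body and every $N\geq1$,
\begin{equation}\label{eq:exact}
\sup_me_N(f^{(m)})=\lim_{m\to\infty}e_N(f^{(m)})=W_N(f).
\end{equation}
Consequently, for every kernel $h$,
\begin{equation}\label{eq:exactclass}
\Err_N(h,L)=\sup\{W_N(f):\ m\geq1,\ f:K^m\to\R\text{ is $L$-smooth relative to }h\}.
\end{equation}
\end{theorem}

\begin{proof}
Each block of an unbiased process is an unbiased process. Hence $W_N(f^{(m)})\leq W_N(f)$, and Lemma~\ref{lem:upper} gives $e_N(f^{(m)})\leq W_N(f)$.

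Each process defines a continuous convex function $w\mapsto\E[f(\sum_kw_ks_k)-f(\theta)]$ on $\Delta_N$. These functions form a convex set, because two processes can be mixed with the choice recorded in $\F_0$. Since $\Delta_N$ is compact, the minimax theorem \cite{Sion} allows us to exchange the minimum and the supremum in Definition~\ref{def:W}. Lemma~\ref{lem:lower} now gives \eqref{eq:exact}.

If $f$ is $L$-smooth relative to $h$, so is $f^{(n)}$ for every $n$. Thus \eqref{eq:exactclass} follows from \eqref{eq:exact}.
\end{proof}

The next theorem expresses the answer through the kernel alone.

\begin{theorem}\label{th:class}
For every kernel $h$ on a convex body in $\R^d$ and all $n,N\geq1$,
\begin{gather}
LJ_N(h)\leq LW_N(h)\leq\Err_N(h,L)\leq10^5d^5LJ_N(h)\ln(N+1),\label{eq:sandwich}\\
\Err_{nN}(h,L)\leq LW_N(h)+\frac{LJ_1(h)}n.\label{eq:criterion}
\end{gather}
In particular, let $\mathcal H$ be any family of kernels, of arbitrary block sizes, with $\sup_{\mathcal H}J_1(h)<\infty$, and let $L>0$. Then $\sup_{\mathcal H}\Err_N(h,L)\to0$ if and only if $\sup_{\mathcal H}W_N(h)\to0$.
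\end{theorem}

\begin{proof}
For \eqref{eq:sandwich}, take $f=Lh$ in \eqref{eq:exactclass} and apply Theorem~\ref{th:alg}.

For \eqref{eq:criterion}, let $f:K^m\to\R$ be $L$-smooth relative to $h$, let $H=h^{(m)}$, and let $w$ attain $W_N(h)$. Given an unbiased process of length $nN$ in $K^m$, put
\[
X_b=\sum_{i=1}^Nw_is_{(b-1)N+i}\quad(1\leq b\leq n),\qquad Z_b=\E[\theta\mid\F_{bN}]\quad(0\leq b\leq n).
\]
The $b$-th group of $N$ vectors, with target $Z_b$, is an unbiased process. So $\E H(X_b)\leq\E H(Z_b)+W_N(h)$. Also $\E[X_b\mid\F_{(b-1)N}]=Z_{b-1}$. Jensen's inequality, first for $f$ and then for $LH-f$, gives
\[
\E f(X_b)-\E f(\theta)\leq\E f(X_b)-\E f(Z_{b-1})\leq L\big(W_N(h)+\E H(Z_b)-\E H(Z_{b-1})\big).
\]
We average over $b$, use convexity of $f$, and note that $\E H(Z_n)-\E H(Z_0)\leq J_1(h)$. The weights of $\frac1n\sum_bX_b$ do not depend on the process, so $W_{nN}(f)\leq LW_N(h)+LJ_1(h)/n$. Now \eqref{eq:criterion} follows from \eqref{eq:exactclass}. The last assertion follows because $\Err_N$ is nonincreasing in $N$.
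\end{proof}

\begin{remark}
The bound $R^2/2$ on the Bregman divergence assumed in \cite{VS} implies $J_1(h)\leq R^2/2$. Under that assumption, uniform decay of $W_N(h)$ is the weakest condition that can replace triangle scaling.
\end{remark}

\begin{remark}
The lower bound $LJ_N(h)$ also holds for randomized methods, by a sparsity argument as in \cite{Jaggi,Lan}. Take a finitely supported law with rational probabilities. Realize $M\geq N$ independent samples $\xi_1,\dots,\xi_M$ on the uniform space $\{1,\dots,m\}$, and regard them as points of $K^m$. Let $Q$ be their convex hull, let the oracle return one of them, and let $f=Lh^{(m)}$. Every convex combination of $N$ of these points has value at least $L\,\E h(\frac1N\sum_{i\leq N}\xi_i)$. On the other hand, $f^*\to Lh(\E\xi_1)$ as $M\to\infty$.
\end{remark}

\section{Examples}

\subsection{Scalar kernels, the Poisson inverse problem and SVM}

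Let $K=[0,1]$. Replacing each sample by a $\{0,1\}$-valued variable with the same conditional mean can only increase the Jensen gap. Hence
\[
J_N(h)=\|B_Nh-h\|_\infty,\qquad B_Nh(u)=\sum_{i=0}^N\binom Niu^i(1-u)^{N-i}h(i/N),
\]
where $B_Nh$ is the Bernstein polynomial of $h$. Totik \cite{Totik} proved that, for every continuous $h$, this error lies between two absolute positive multiples of
\[
\sup\Big\{|h(u+v)+h(u-v)-2h(u)|:\ 0\leq v\leq\sqrt{u(1-u)/N},\ \ u\pm v\in[0,1]\Big\}.
\]
By \eqref{eq:sandwich}, this second difference determines $\Err_N(h,L)/L$ up to a factor $O(\ln(N+1))$. The table lists its order and a point $u$ where that order is attained.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
kernel $h(u)$ & point $u$ & order of $J_N(h)$\\
\hline
$u^\gamma$, \ $1<\gamma\leq2$ & $1/2$ & $N^{-1}$\\
$u\ln u$ & $1/2$ & $N^{-1}$\\
$-u^a$, \ $0<a<1$ & $1/(2N)$ & $N^{-a}$\\
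$|u-1/2|^\gamma$, \ $1\leq\gamma\leq2$ & $1/2$ & $N^{-\gamma/2}$\\
$-\ln(u+\sigma)$, \ $0<\sigma\leq1$ & $\max\{\sigma,1/N\}/2$ & $\ln\big(1+1/(\sigma N)\big)$\\
\hline
\end{tabular}
\end{center}

The first kernel has triangle scaling exponent $\gamma$, so \cite{VS} gives $N^{1-\gamma}$ for it. The second and third have unbounded divergences and are outside the assumptions of \cite{VS}.

A problem $\min_{t\in P}\frac1m\sum_j\varphi_j(a_j^\top t)$ with $0\leq a_j^\top t\leq1$ on $P$ fits this setting. The set $Q$ is the image of $P$, and one call of $LMO_P$ gives one call of $LMO_Q$. Up to scaling and affine terms, the SVM hinge loss is the fourth row with $\gamma=1$. The Poisson loss with background $\sigma$ and observations $b_j\geq0$ is $\varphi_j(u)=u-b_j\ln(u+\sigma)$. It corresponds to the last row with $L=\max_jb_j$. That entry diverges as $\sigma\to0$, so the Burg kernel admits no bound that is uniform in both the dimension and the background.

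\subsection{The Euclidean kernel}

Formula \eqref{eq:exact} also gives sharp constants. For $h(u)=u^2$ on $[-1,1]$ we have $J_N(h)=1/N$, which is the classical sparsity bound. In contrast,
\begin{equation}\label{eq:pi}
W_N(h)=\frac{\pi^2/4+o(1)}{N}.
\end{equation}
To prove this, put $\theta_k=\E[\theta\mid\F_k]$, $\xi_k=s_k-\theta_{k-1}$, $\eta_k=\theta_k-\theta_{k-1}$ and $T_k=\sum_{i>k}w_i$. Orthogonality of martingale differences gives
\begin{equation}\label{eq:orth}
\E\Big|\sum_kw_ks_k\Big|^2-\E|\theta|^2=\sum_k\E\big[|w_k\xi_k+T_k\eta_k|^2-|\eta_k|^2\big].
\end{equation}
If $T_k<1$, the expression in brackets is at most $w_k^2|\xi_k|^2/(1-T_k^2)$. Equality holds at $\eta_k=a_k\xi_k$, where $a_k=w_kT_k/(1-T_k^2)$. Also $\E|\xi_k|^2\leq1$. The choice $T_k=\cos\frac{\pi k}{2N}$ gives $w_k\leq\frac\pi{2N}\sqrt{1-T_k^2}$, and hence $W_N(h)\leq\pi^2/(4N)$.

For the lower bound, fix $w$ and $\delta\in(0,1)$. If $\sum_kw_k^2\geq3/N$, independent signs with $\theta=0$ already give the value $3/N>\pi^2/(4N)$. Otherwise start from $\theta_0=0$, and let $s_k\in\{-1,1\}$ have conditional mean $\theta_{k-1}$. Take $\eta_k=a_k\xi_k$ if $T_k\leq1-\delta$ and $\eta_k=0$ if not, and put $\theta=\theta_N$.

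The coefficients used satisfy $a_k\leq w_k/\delta\leq1$ for large $N$, so the process stays in $[-1,1]$. Moreover $\E\xi_k^2=1-\E\theta_{k-1}^2\geq1-3/(\delta^2N)$. By the Cauchy--Schwarz inequality, \eqref{eq:orth} is at least
\[
\frac{1-o(1)}N\Big(\sum_{k:\,T_k\leq1-\delta}\frac{w_k}{\sqrt{1-T_k^2}}\Big)^2=\frac{\arcsin^2(1-\delta)+o(1)}N.
\]
The last step is uniform in $w$, because the sum is a Riemann sum with mesh at most $\sqrt{3/N}$. Letting $\delta\to0$ proves \eqref{eq:pi}.

The proof of the upper bound works for the Euclidean unit ball in any dimension, and that ball contains $m^{-1/2}[-1,1]^m$. So $(\pi^2/4+o(1))/N$ is the optimal dimension-independent error for minimizing $|x|^2$ over a convex subset of the unit ball.

\subsection{Sparse solutions that cannot be found}

For any relatively smooth problem, sampling $N$ extreme points of $Q$ with mean $x^*$ gives expected error at most $LJ_N(h)$. Theorem~\ref{th:alg} shows that linear minimization nearly matches this when $d$ is fixed. Some dependence on $d$ is necessary. To show this we adapt the threshold example from online learning \cite{Littlestone}.

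Let $d=2^N-1$, let $K$ be the unit $\ell_1$ ball, and let $h(u)=\max_i|u_1+\dots+u_i|$. To bound $J_N(h)$ we may assume that the samples are vertices of $K$. Since $h$ is a norm, symmetrization with independent signs $\epsilon_i$ bounds the gap by $\frac2N\E h(\sum_i\epsilon_i\xi_i)$. Condition on the samples and sort them by coordinate index. The partial sums in $h$ are then values of a simple random walk of length $N$. Doob's inequality gives $J_N(h)\leq4/\sqrt N$.

Now run a random binary search on $\{1,\dots,d\}$. At step $k$ let $i_k$ be the middle of the current interval, and let $s_k$ be $\epsilon_k$ times the $i_k$-th coordinate vector. Continue to the right of $i_k$ if $\epsilon_k=1$, and to the left otherwise. With $\theta=0$ this is an unbiased process. Every index with sign $+1$ precedes every index with sign $-1$, so
\[
\E\,h\Big(\sum_kw_ks_k\Big)\geq\E\sum_{k:\,\epsilon_k=1}w_k=\frac12\qquad\text{for all }w\in\Delta_N.
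\]
Hence $\Err_N(h,L)\geq L/2$, although every problem in the class has a solution with $N$ extreme points and error at most $4L/\sqrt N$.

\section{Conclusion}

The dimension-independent complexity of projection-free convex minimization is the value of a mean estimation problem. The sequential Jensen gap gives this complexity exactly, and its decay is the condition that replaces triangle scaling. For a fixed block size, the ordinary Jensen gap of the kernel gives the rate up to one logarithm, and Algorithm~\ref{alg} attains it without knowing the kernel.

Two questions are left open. We do not know whether the logarithm in \eqref{eq:sandwich} is needed for some kernel. Also, the exactly optimal method of Lemma~\ref{lem:upper} is defined by dynamic programming, and we do not know whether its guarantee can be approached with a comparable number of gradient evaluations.

\end{document}
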